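Claude

*Autonomous unpublished manuscript*

Research Article

# Limiting Stepsizes of Approximately Normalized Iterative Hard Thresholding for Sensor Localization

Approximately normalized iterative hard thresholding (ANIHT) computes its stepsize by a line search on the linearized measurements. We determine what this stepsize does along infinite runs that converge and backtrack only finitely often. For sensor localization with anchors in general position, the stepsizes converge whenever the limiting residuals have nonzero sum, whereas exact line search on a quadratic typically alternates between two values. For almost all data and initial points, the limit is the admissible stepsize closest to $2/(\lambda_{\min}+\lambda_{\max})$, formed from the Hessian on the support. This gives a criterion, sharp up to equality cases, for a point to attract such runs. For Gaussian anchors and fixed sparsity, we derive a sharp asymptotic threshold for the existence of attractors with a wrong support. For general measurements with small residual curvature, we give explicit conditions under which most nearby runs select one two-cycle of stepsizes.

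## 1. Introduction

In compressed sensing [1, 2], a sparse vector is reconstructed from a small number of linear observations. When the observations $b\in\mathbb R^M$ come from a nonlinear map $\Phi=(\phi_1,\dots,\phi_M)$ on $\mathbb R^n$, one is led to the problem [3, 4]

$$\min\ f(x)=\tfrac12\|r(x)\|^2\quad\text{s.t.}\quad\|x\|_0\le s,\qquad r(x)=\Phi(x)-b.\tag{1}$$

A basic instance is sensor localization, in which anchors $p^1,\dots,p^M\in\mathbb R^n$ are known and

$$\phi_i(x)=\|x-p^i\|^2.\tag{2}$$

Iterative hard thresholding (IHT) [5] treats (1) by projected gradient steps. Its local rate for a constant stepsize is studied in [6, 7]. For linear $\Phi$, normalized IHT [8, 9] uses the exact line search on the current support. Zhu [10] carried this rule over to nonlinear $\Phi$ by linearization and tested the resulting algorithm, ANIHT, on (2). The convergence theorem of [10] requires a cap on the stepsize that is smaller than every value of the line search, so it does not describe the normalization itself. We ask what the normalized stepsize does when it is allowed to act.

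The closest earlier work concerns gradient methods on quadratics. Akaike [11] proved that exact line search approaches a two-cycle, which depends on the initial point. Pronzato, Wynn, and Zhigljavsky [12] extended this to a family of rules. Dai and Yang [13] designed a stepsize that tends to the optimal constant $2/(\lambda_{\min}+\lambda_{\max})$. Haycroft et al. [14, 15] attached optimal design criteria to stepsize rules and found the same limiting behavior for over-relaxation; see [16] for recent work on relaxed steps.

We show that a nonzero residual changes Akaike's picture. All results concern infinite runs that converge and backtrack finitely often. For (2) with anchors in general position, the stepsizes converge as soon as the limiting residuals have nonzero sum (Theorem 8). For almost all data and initial points, their limit is an explicit function of the limit point (Theorem 10). This decides, apart from equality cases, which points attract such runs (Theorem 11). Some of these points repel the Gauss–Newton method (Corollary 12). For other measurements with small residual curvature, a sign condition and a stability condition lead to the selection of a single two-cycle (Theorem 14). Finally, for Gaussian anchors, a fixed $s$-sparse sensor $z$, and $n,\ M/\log n\to\infty$, attractors with a wrong support appear at the threshold $(\|z\|^2-2)^3=4s\|z\|_\infty^2$ (Theorem 15).

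The use of normalized gradients and of their spectral variance is due to Akaike. Our correction of the variance by a function of the mean follows the idea of the design criteria in [14, 15]. Exceptional initial points are discarded by the usual saddle avoidance argument [17].

Section 2 recalls the algorithm and analyzes its stepsizes. Section 3 treats Gaussian anchors, and Section 4 concludes.

## 2. Algorithm

Throughout, $\Phi$ is of class $C^3$ with Jacobian $J$, and $2\le s<\min\{M,n\}$. Let $S=\{x:\|x\|_0\le s\}$, and let $\mathbb R^\Gamma$ be the space of vectors supported in $\Gamma$. A subset of $S$ is *null* if it has Lebesgue measure zero in every $\mathbb R^\Gamma$ with $|\Gamma|=s$. The map $P_S$ keeps the $s$ entries of largest modulus, with ties resolved by index. The algorithm of [10], with zero stopping tolerance, is the following.

*Step 1.* Choose $x^0\in S$, a cap $\bar\alpha\in(0,\infty]$, $\sigma>0$, and $\beta\in(0,1)$.

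*Step 2.* Put $\Gamma=\operatorname{supp}x^k$ and $g^k=(\nabla f(x^k))_\Gamma$. Stop if $g^k=0$. Otherwise put $x^k(\alpha)=P_S(x^k-\alpha\nabla f(x^k))$ and

$$\alpha_k^0=\min\Big\{\bar\alpha,\ \frac{\|g^k\|^2}{\|J(x^k)_\Gamma\, g^k\|^2}\Big\}.\tag{3}$$

*Step 3.* If $x^k(\alpha_k^0)$ has support $\Gamma$, take $\alpha_k=\alpha_k^0$. Otherwise backtrack: take $\alpha_k=\beta^j\alpha_k^0$ for the least $j\ge1$ such that
$$\|r(x^k(\alpha_k))\|^2\le\|r(x^k)\|^2-\sigma\|x^k(\alpha_k)-x^k\|^2.$$

*Step 4.* Put $x^{k+1}=x^k(\alpha_k)$ and return to Step 2.

**Definition 1.** A run *settles at* $x^*$ if it is infinite, converges to $x^*$, and backtracks only finitely often. Its support is then eventually a fixed set $\Gamma$. The *basin* of $x^*$ consists of the initial points whose runs settle at $x^*$. We call $x^*$ an *attractor* if its basin is not null.

For a given $\Gamma$, let $g(x)$ and $H(x)$ be the gradient and Hessian of $f$ on $\mathbb R^\Gamma$, and let $B(x)=J(x)_\Gamma^\top J(x)_\Gamma$. A point $x^*\in\mathbb R^\Gamma$ is *critical on* $\Gamma$ if $g(x^*)=0$. The limit of a settling run is critical, because (3) is locally bounded away from zero. At a critical point we write $H=H(x^*)$ and $B=B(x^*)$. Their eigenvalues, in increasing order, are $\lambda_i$ and $\mu_i$. If $\operatorname{supp}x^*=\Gamma$ and $|\Gamma|=s$, we put

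$$\lambda_c=\frac{\lambda_1+\lambda_s}2,\qquad\Delta=\lambda_s-\lambda_1,\qquad\nu=\frac{\max_{j\notin\Gamma}|\nabla_jf(x^*)|}{\min_{i\in\Gamma}|x_i^*|}.$$

We also put $\bar\gamma=1/\bar\alpha$, and we abbreviate $\gamma I-H$ to $\gamma-H$.

**Remark 2.** (i) Theorem 7 of [10] assumes $\bar\alpha<1/\tilde L_{2s}$ with $\tilde L_{2s}\ge U_{2s}^2$, while the quotient in (3) is at least $1/U_{2s}^2$ by [10, (26)]. Hence $\alpha_k^0\equiv\bar\alpha$ in that theorem. Here the cap is arbitrary.

(ii) If $\nu<\max\{\bar\gamma,\mu_1\}$, no backtracking occurs near $x^*$. Every infinite run that converges to $x^*$ then settles there.

Along a settling run, put $u_k=g^k/\|g^k\|$, $\gamma_k=1/\alpha_k$, and $\ell_k=\gamma_k\|g^{k+1}\|/\|g^k\|$. For large $k$,

$$\gamma_k=\max\{\bar\gamma,\langle u_k,B(x^k)u_k\rangle\},\qquad\ell_ku_{k+1}=(\gamma_k-H_k)u_k,\tag{4}$$

where $H_k=\int_0^1H(x^k-tg^k/\gamma_k)\,dt\to H$.

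Suppose that $H$ and $B$ are nonsingular. Then $g(x)=\rho u$, with $\|u\|=1$, determines $x$ near $x^*$ as a function of $(\rho,u)$. Formula (4) becomes a map $T(\rho,u)=(\rho\ell/\gamma,u^+)$, which makes sense for small real $\rho$, including $\rho=0$, wherever $\ell\ne0$. We have $T(0,u)=(0,D(u))$, where

$$D(u)=\frac{(\gamma-H)u}{\ell},\qquad\gamma=\max\{\bar\gamma,\langle u,Bu\rangle\},\qquad\ell=\|(\gamma-H)u\|.\tag{5}$$

The map $T$ is continuous, and it is $C^1$ near $(0,u)$ if $\langle u,Bu\rangle\ne\bar\gamma$. Suppose that this holds at $u$ and $D(u)$, and that $D^2(u)=u$. The derivative of $T^2$ at $(0,u)$ is then block triangular, with diagonal blocks

$$\ell\ell'/(\gamma\gamma')\quad\text{and}\quad(D^2)'(u),\tag{6}$$

where $\gamma',\ell'$ are the values (5) at $D(u)$.

The following assumption is in force until Section 2.3.

**Assumption 3.** The map $\Phi$ is given by (2). For each $\Gamma$ with $|\Gamma|=s$, the points $p^1_\Gamma,\dots,p^M_\Gamma$ do not lie in an affine hyperplane of $\mathbb R^\Gamma$.

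This holds for almost all anchors. The rows of $J(x)$ are $2(x-p^i)^\top$, so it makes $B(x)$ positive definite for every $x$. Since $\nabla^2\phi_i=2I$,

$$H=B+\tau I,\qquad\tau=2\sum_{i=1}^Mr_i(x^*).\tag{7}$$

For a unit vector $u$, let $m(u)=\langle u,Hu\rangle$ and $V(u)=\|(H-m(u))u\|^2$. By (7), the number $\gamma$ in (5) equals $m(u)+c(m(u))$, where

$$c(t)=\max\{\bar\gamma-t,\,-\tau\}.\tag{8}$$

**Lemma 4.** *Let $H$ be any symmetric matrix, let $c$ be continuous and nonincreasing, and put $W(u)=V(u)-2\int_0^{m(u)}c(t)\,dt$. Let $u,v$ be unit vectors with $m=m(u)$ and $m'=m(v)$. Suppose that $(\gamma-H)u=\ell v$, where $\gamma=m+c(m)$ and $\ell\ge0$.*

*(i) We have*
$$W(v)-W(u)=\|(m'+c(m)-H)v-\ell u\|^2+2\int_m^{m'}(c(m)-c(t))\,dt\ \ge0.\tag{9}$$

*(ii) Let $c$ be given by (8) with $\tau\ne0$, and let $W(v)=W(u)$. Then $m'=m$, $V(v)=V(u)$, and $(\gamma-H)v=\ell u$. Moreover, $(\gamma,\ell,W(u))$ belongs to a finite set that depends only on $H$ and $c$.*

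*Proof.* (i) Write $c=c(m)$, $a=(H-m)u$, and $a'=(H-m')v$. Then $a\perp u$, $a'\perp v$, and $\ell v=cu-a$. Hence

$$\ell\langle u,v\rangle=c,\qquad\ell^2=V(u)+c^2,\qquad\|cv-\ell u\|^2=V(u).\tag{10}$$

By the symmetry of $H$,
$$\ell\langle u,a'\rangle=\langle a+(m-m')u,\ cu-a\rangle=c(m-m')-V(u).$$
Therefore
$$\|cv-\ell u-a'\|^2=V(u)+V(v)+2\ell\langle u,a'\rangle=V(v)-V(u)-2c(m'-m).$$
This is the identity in (9). The integral is nonnegative because $c(\cdot)$ is nonincreasing.

(ii) Both terms in (9) vanish. Thus $(m'+c-H)v=\ell u$, and $c(\cdot)$ is constant between $m$ and $m'$. Pair this equation with $u$, pair $(m+c-H)u=\ell v$ with $v$, and subtract. This gives $(m-m')\langle u,v\rangle=0$.

If $m\ne m'$, then $c=0$ by (10). But the only constant value that (8) takes on an interval is $-\tau\ne0$. So $m=m'$, and the first three assertions follow.

Now $(\gamma-H)^2u=\ell^2u$. If $u$ is an eigenvector of $H$, its eigenvalue determines $\gamma$, $\ell$, and $W(u)$. Otherwise both $\gamma-\ell$ and $\gamma+\ell$ are eigenvalues, which leaves finitely many pairs $(\gamma,\ell)$. By (10),
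$$W(u)=\ell^2-c(m)^2-2\int_0^mc(t)\,dt.$$
The set $\{t:t+c(t)=\gamma\}$ is a point or an interval. On it $c(t)=\gamma-t$, so $c(t)^2+2\int_0^tc$ is constant there. Thus $(\gamma,\ell)$ determines $W(u)$. $\square$

**Definition 5.** A point $x^*$ that is critical on $\Gamma$, with $|\Gamma|=s$, is *regular* if $\operatorname{supp}x^*=\Gamma$, $H$ is nonsingular, and the numbers
$$\bar\gamma,\qquad\mu_i\ \ (1\le i\le s),\qquad(\lambda_i+\lambda_j)/2\ \ (1\le i\le j\le s)$$
are pairwise distinct. In particular, $\tau\ne0$ and the eigenvalues are simple. We denote corresponding orthonormal eigenvectors of $H$ by $e_1,\dots,e_s$.

**Lemma 6.** *Fix $\bar\alpha,\sigma,\beta$. For almost all data $(p^1,\dots,p^M,b)$:*

*(i) every point that is critical on a set of size $s$ is regular;*

*(ii) for every null set $N\subset S$, the initial points whose runs meet $N$ form a null set.*

*Proof.* For $x\in\mathbb R^\Gamma$, the change of variables $(x,p,b)\mapsto(x,J(x),r(x))$ is polynomial with polynomial inverse. So $J$ and $r$ can be prescribed freely at a given point.

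(i) Consider
$$\mathcal V=\{(x,J,r):\operatorname{rank}J_\Gamma=s,\ J_\Gamma^\top r=0\}.$$
It is a vector bundle over a connected base, since $M>s$. Hence it is a connected analytic manifold. Its dimension is $Mn+M$, which is the dimension of the data space.

Multiply $\det H$, the entries $x_i$ with $i\in\Gamma$, and the squared differences of the numbers in Definition 5. The product is symmetric in the $\mu_i$, so it is a polynomial in $(x,J,r)$. It is not identically zero on $\mathcal V$. Indeed, every $x$, every positive definite $B$, and every $\tau$ occur when the last row of $J$ is zero and $r=(0,\dots,0,\tau/2)$. Its zero set is therefore null in $\mathcal V$, and so is the projection of that set to the data space. Under Assumption 3, all critical points lie in $\mathcal V$.

(ii) It suffices to treat one iteration. At a point with support $\Gamma$ of size $s$, the iteration is one of the countably many rational maps
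$$F:\mathbb R^\Gamma\to\mathbb R^{\Gamma'},\qquad F(x)=(x-a(x)\nabla f(x))_{\Gamma'}.$$
Here $|\Gamma'|=s$, and $a(x)$ is $\beta^j\bar\alpha$ or $\beta^j/\langle u,B(x)u\rangle$, with $j\ge0$ and $u=g(x)/\|g(x)\|$. If $\det F'\not\equiv0$, then $F$ is a local diffeomorphism outside a null set, and preimages of null sets are null. The determinant is rational in $(x,p,b)$. By Fubini's theorem, it is enough to find one choice of data for which it is not identically zero.

Fix $\hat x\in\mathbb R^\Gamma$. Let the columns of $J(\hat x)$ in $\Gamma$ be the first $s$ coordinate vectors of $\mathbb R^M$. Let the columns in $\Gamma'\setminus\Gamma$ be copies, one each, of those in $\Gamma\setminus\Gamma'$, and let the others vanish. Take $r(\hat x)=(0,\dots,0,\tau/2)$ with $\tau>0$.

Then $\nabla f(\hat x)=0$ and $B(x)=I+O(\|x-\hat x\|)$, while $u$ has derivative $O(1/\|x-\hat x\|)$. As $x\to\hat x$, the function $a$ therefore has bounded gradient and tends to a number $a_0>0$ independent of $\tau$. So $F'(x)$ tends to the $(\Gamma',\Gamma)$ block of $I-a_0(J^\top J+\tau I)$. Up to a permutation, this block is diagonal with entries $1-a_0(1+\tau)$ and $-a_0$. It is nonsingular for a suitable $\tau$. $\square$

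We call data *generic* if Assumption 3 and both conclusions of Lemma 6 hold. The next fact is standard.

**Lemma 7.** *Let $F$ be $C^1$ near a fixed point, and let its derivative $A$ there have an eigenvalue of modulus greater than one. Then the points whose forward orbits stay in a sufficiently small neighborhood of the fixed point form a set of measure zero.*

*Proof.* Split the space as $E_+\oplus E_-$ according to the eigenvalues of modulus $>1$ and $\le1$. Choose norms in which $A$ expands $E_+$ by at least $a$ and has norm at most $a'$ on $E_-$, where $1<a'<a$. On a small ball in the maximum norm, $F-A$ has Lipschitz constant below $(a-a')/2$.

Suppose that two orbits stay in the ball and their difference satisfies $\|\delta_+\|\ge\|\delta_-\|$. This inequality persists, and $\|\delta_+\|$ grows at each step by a factor of at least $(a+a')/2$. Hence the orbits coincide. The set in question thus lies in a Lipschitz graph over $E_-$. $\square$

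### 2.1. Convergence of the Stepsizes

The first theorem needs neither genericity nor a nonsingular Hessian.

**Theorem 8.** *Under Assumption 3, let a run settle at $x^*$, and let $\sum_ir_i(x^*)\ne0$. Then $\alpha_k$ converges to a finite positive limit, and $\|g^{k+1}\|/\|g^k\|$ converges.*

*Proof.* By (4), every accumulation point $(u,v,\gamma,\ell)$ of $(u_k,u_{k+1},\gamma_k,\ell_k)$ satisfies the hypotheses of Lemma 4 with (8).

Suppose that $W(u_k)$ does not converge. Choose a level $a$ strictly between its lower and upper limits, and different from the finitely many values in Lemma 4(ii). Then $W(u_k)\ge a>W(u_{k+1})$ for infinitely many $k$. An accumulation point along these indices satisfies $W(u)\ge a\ge W(v)\ge W(u)$. This contradicts the choice of $a$.

So $W(u_k)$ converges, and Lemma 4(ii) applies to every accumulation point. Consecutive differences of $m(u_k)$ and $V(u_k)$ therefore tend to zero. By (4) and (10), so do those of $(\gamma_k,\ell_k)$. This bounded sequence has finitely many accumulation points, so it converges. Finally, $\lim\gamma_k\ge\mu_1>0$. $\square$

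We now identify the limit. At a regular point, put

$$\gamma^*=\max\{\bar\gamma,\ \mu_1,\ \min\{\lambda_c,\mu_s\}\},\qquad\varrho^*=\max_i|1-\lambda_i/\gamma^*|.\tag{11}$$

The values of $\gamma$ in (5) fill the interval $[\max\{\bar\gamma,\mu_1\},\max\{\bar\gamma,\mu_s\}]$. We call their reciprocals the admissible stepsizes. The number $\gamma^*$ is the point of this interval nearest to $\lambda_c$.

At a regular point $\ell$ never vanishes in (5), since $\max\{\bar\gamma,\mu_i\}\ne\lambda_i$. Call a unit vector $u$ a *state* if $W(D(u))=W(u)$. By Lemma 4(ii), a state satisfies $D^2(u)=u$. Call it *principal* if $\ell=\max_i|\gamma-\lambda_i|$.

**Lemma 9.** *At a regular point there are finitely many states, and $\langle u,Bu\rangle\ne\bar\gamma$ at each of them.*

*(i) At a state that is not principal, $(D^2)'$ has an eigenvalue greater than one.*

*(ii) Principal states exist. At each of them $\gamma=\gamma^*$, $\ell/\gamma=\varrho^*$, and $(D^2)'$ has spectral radius less than one.*

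*Proof.* Since $(\gamma-H)^2u=\ell^2u$, a state has one of two forms:

(a) $u=\pm e_i$, with $\gamma=\max\{\bar\gamma,\mu_i\}$;

(b) $u=\pm\sqrt{1-w}\,e_i\pm\sqrt w\,e_j$, with $i<j$, $0<w<1$, and $\gamma=(\lambda_i+\lambda_j)/2$.

In (b), regularity gives $\gamma>\bar\gamma$. Hence $\gamma=(1-w)\mu_i+w\mu_j$, which determines $w$. This proves the first sentence.

If $|\gamma-\lambda_h|\ne\ell$, then $e_h$ is orthogonal to $u$ and to $D(u)$. At both points, $\gamma$ and $\ell$ have zero derivative in the direction $e_h$. So $e_h$ is an eigenvector of $(D^2)'(u)$ with eigenvalue $(\gamma-\lambda_h)^2/\ell^2$. This proves (i).

A state of form (a) is principal exactly when $i=1$ and $\max\{\bar\gamma,\mu_1\}>\lambda_c$, or $i=s$ and $\max\{\bar\gamma,\mu_s\}<\lambda_c$. By regularity, both inequalities fail exactly when
$$\max\{\bar\gamma,\mu_1\}<\lambda_c<\mu_s.$$
This is also the condition for the existence of states (b) with $(i,j)=(1,s)$, which are the principal states of that form. In all three cases $\gamma=\gamma^*$, and therefore $\ell/\gamma=\varrho^*$. The eigenvalues computed above are then less than one.

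It remains to treat, in case (b), the direction within the plane of $e_1$ and $e_s$. In the coordinate $y=\frac12\log\frac w{1-w}$, the map $D$ is
$$y\mapsto y+\log\frac{\lambda_s-\gamma}{\gamma-\lambda_1},\qquad\gamma=\mu_1+\Delta w.$$
At the state, $w=\frac12+\tau/\Delta$. The derivative there is

$$1-8w(1-w)=-1+8\tau^2/\Delta^2.\tag{12}$$

It lies in $(-1,1)$ because $0<|\tau|<\Delta/2$. $\square$

**Theorem 10.** *Let the data in (2) be generic. For almost every $x^0\in S$, if the run settles at a point $x^*$, then $x^*$ is regular and*
$$\alpha_k\to1/\gamma^*,\qquad\|g^{k+1}\|/\|g^k\|\to\varrho^*.$$
*In particular, $\alpha_k\to2/(\lambda_1+\lambda_s)$ if $|\tau|<\Delta/2$ and $\bar\gamma<\lambda_c$.*

*Proof.* Regular points are isolated, so there are countably many. Take a regular point and a state $u$ that is not principal. By (6) and Lemma 9(i), Lemma 7 applies to $T^2$ at $(0,u)$. The resulting null set corresponds, for $\rho>0$, to a null subset of $\mathbb R^\Gamma$. Let $N$ be the union of all these sets and of $\{x:\|x\|_0<s\}$. By Lemma 6(ii), almost every run avoids $N$.

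Suppose that such a run settles. Its final support has size $s$, so its limit is regular. By the proof of Theorem 8, all accumulation points of $u_k$ are states. Since $u_{k+1}-D(u_k)\to0$ and $D^2$ fixes the states, $u_{k+2}-u_k\to0$. There are finitely many states, so $u_{2k}$ converges to one of them. It is principal, because otherwise $x^{2k}\in N$ for large $k$. Lemma 9(ii) and Theorem 8 give the limits. The last assertion follows from (7) and (11). $\square$

### 2.2. Attractors

A set has *density one* at $x^*$ if the proportion it occupies in small balls of $\mathbb R^\Gamma$ centered at $x^*$ tends to one.

**Theorem 11.** *Under Assumption 3, let $x^*$ be regular.*

*(i) If $\varrho^*<1$ and $\nu<\gamma^*$, the basin of $x^*$ contains a nonempty open subset of $\mathbb R^\Gamma$.*

*(ii) If the data are generic, and $\varrho^*>1$ or $\nu>\gamma^*$, the basin is null.*

*(iii) If $\varrho^*<1$ and $\nu<\max\{\bar\gamma,\mu_1\}$, the basin has density one at $x^*$.*

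*Proof.* (i) Let $u$ be a principal state. By (6) and Lemma 9(ii), the derivative of $T^2$ at $(0,u)$ has spectral radius less than one. So $(0,u)$ has arbitrarily small open neighborhoods $\mathcal U$ with $T^2\mathcal U\subset\mathcal U$, in which all orbits of $T^2$ converge to it.

On $\mathcal U\cup T\mathcal U$, the point $x$ is close to $x^*$ and the stepsize (3) is close to $1/\gamma^*$. Since $\nu<\gamma^*$, thresholding keeps the support $\Gamma$ there. Hence ANIHT coincides with $T$, and all points of $\mathcal U$ with $\rho>0$ belong to the basin.

(ii) Suppose that a run covered by Theorem 10 settles at $x^*$. Since $g^k\to0$, we have $\varrho^*\le1$. For large $k$ and $j\notin\Gamma$,
$$\alpha_k|\nabla_jf(x^k)|\le\min_{i\in\Gamma}|x_i^{k+1}|.$$
In the limit this gives $\nu\le\gamma^*$.

(iii) At each point, $D$ agrees with one of the two maps obtained from (5) by setting $\gamma=\bar\gamma$ or $\gamma=\langle u,Bu\rangle$. By regularity, both are analytic on the whole sphere. Both have nonsingular derivative at $e_1$, since it multiplies $e_h$ by $(\gamma-\lambda_h)/|\gamma-\lambda_1|\ne0$. So preimages of null sets under $D$ are null. The proofs of Theorems 8 and 10, applied to exact orbits of $D$, now show that $D^{2k}(u)$ tends to a principal state for almost every $u$.

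Fix such a $u$. By continuity, for all sufficiently small $\rho>0$, the $T$-orbit of $(\rho,u)$ enters one of the neighborhoods $\mathcal U$ after a fixed number of steps. Until then it stays near $x^*$, where there is no backtracking by Remark 2(ii). Thus $(\rho,u)$ belongs to the basin. Dominated convergence gives density one in the coordinate $g(x)=\rho u$, and hence in $x$. $\square$

**Corollary 12.** *Under Assumption 3, let $\bar\alpha=\infty$, and let $x^*$ be regular with $\nu<\mu_1$. Then $\varrho^*<1$ if and only if*
$$-\mu_1<\tau<\mu_s,$$
*and in this case the basin has density one at $x^*$. By contrast, if $\tau>\mu_1$, almost every orbit of the Gauss–Newton method on $\mathbb R^\Gamma$ leaves a fixed neighborhood of $x^*$.*

*Proof.* The inequality $\varrho^*<1$ means $\lambda_1>0$ and $\lambda_s<2\gamma^*$. If $\lambda_1>0$, then $\lambda_s<2\lambda_c$, so the second condition reduces to $\lambda_s<2\mu_s$. Now use (7) and Theorem 11(iii). The Gauss–Newton map $x\mapsto x-B(x)^{-1}g(x)$ has derivative $-\tau B^{-1}$ at $x^*$, so Lemma 7 applies when $\tau>\mu_1$. $\square$

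For example, let $s=2$, $(\mu_1,\mu_2)=(1,10)$, $\tau=3$, and $\nu=0$. Gauss–Newton has the multiplier $-3$. ANIHT uses only a Rayleigh quotient of the same matrix $B$, yet from a set of density one it converges with $\alpha_k\to2/17$ and rate $9/17$.

**Remark 13.** The hypothesis $\tau\ne0$ is needed in Theorem 8. Let $s=2$, $\bar\alpha=\infty$, $r(x^*)=0$, and $\mu_1\ne\mu_2$. Away from the eigenvectors, $D(u)\perp u$ and $D^2(u)=u$. The map $T^2$ contracts $\rho$ and moves $u$ by $O(\rho)$. So a run started close to $x^*$ keeps nearly the same pair of stepsizes forever, and the two are in general different. For small $\tau\ne0$, formula (12) shows that the final damping of this oscillation has a time scale of order $\Delta^2/\tau^2$.

### 2.3. Other Measurement Maps

For general $\Phi$, the residual curvature $H-B=\sum_ir_i(x^*)\nabla^2\phi_i(x^*)_{\Gamma\Gamma}$ need not commute with $H$. It can still make the limiting stepsizes independent of the initial point.

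Fix a positive definite $s\times s$ matrix $H$ with simple eigenvalues, and a symmetric matrix $K$. Write $K_{ij}=\langle e_i,Ke_j\rangle$ and
$$d=K_{ss}-K_{11},\qquad\chi=\frac{2|K_{1s}|}{\sqrt{d^2+4K_{1s}^2}},\qquad\xi_i=\frac{2(\lambda_i-\lambda_c)}\Delta.$$

We use Akaike's theorem ([11]; see also [12, Theorem 1 and Corollary 1]) in the following form. If $B=H$, $\bar\gamma=0$, and $u$ has nonzero components along $e_1$ and $e_s$, then $D^{2k}(u)$ converges to a combination of $e_1$ and $e_s$ with both coefficients nonzero.

**Theorem 14.** *Suppose that $d>0$ and $2\chi^2<1+\xi_i^2$ for $1<i<s$. For every $\delta>0$ and all sufficiently small $\varepsilon>0$, there are numbers*
$$\gamma_\pm=\lambda_c\pm\chi\Delta/2+O(\varepsilon)$$
*with the following property. Let $\Phi$ be any $C^3$ map and let $\bar\alpha=\infty$. Let $x^*$ have $s$ nonzero entries and be critical on its support, with Hessian $H$, $B=H-\varepsilon K$, and $\nu\le\lambda_1/2$. Then, for a set of initial points of lower density at least $1-\delta$ at $x^*$, the run settles at $x^*$, and $1/\alpha_k$ tends to $\gamma_+$ along one parity of $k$ and to $\gamma_-$ along the other.*

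*Proof.* Write $D_\varepsilon$ for (5). Use coordinates $(\theta,y)$ in which $u$ is proportional to
$$e_1+\tan\theta\,e_s+\sum_{1<i<s}y_ie_i.$$
The map $D_0$ reverses the sign of $\tan\theta$. Starting one step later if necessary, we may therefore take $\theta\in(0,\pi/2)$. All estimates below are locally uniform in $\theta$.

The set $y=0$ is invariant. For $u=\cos\theta\,e_1+\sin\theta\,e_s$,
$$(\gamma-H)u=\tfrac\Delta2\sin2\theta\,(\sin\theta\,e_1-\cos\theta\,e_s)-\varepsilon\langle u,Ku\rangle u.$$
Modulo $\pi$, one step thus changes $\theta$ by $-\pi/2-2\varepsilon\langle u,Ku\rangle/(\Delta\sin2\theta)+O(\varepsilon^2)$. Two steps give the map

$$F_\varepsilon(\theta)=\theta+\frac{2\varepsilon}\Delta\,(d\cot2\theta-2K_{1s})+O(\varepsilon^2),\tag{13}$$

with the error measured in $C^1$. For $\varepsilon=0$, the two values of $\gamma$ are $\lambda_c\mp\frac\Delta2\cos2\theta$, and $\ell=\ell'=\frac\Delta2\sin2\theta$.

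Each step multiplies $y_i$ by $(\gamma-\lambda_i)/(\gamma-\lambda_1)$. Hence $D_\varepsilon^2$ multiplies $y_i$ by

$$\kappa_i(\theta)+O(\varepsilon+\|y\|^2),\qquad\kappa_i(\theta)=1-\frac{1-\xi_i^2}{\sin^22\theta}<1.\tag{14}$$

Let $\Theta\subset(0,\pi/2)$ be the open interval on which every $\kappa_i>-1$. The solution $\theta^*$ of $d\cot2\theta=2K_{1s}$ satisfies $|\cos2\theta^*|=\chi$. It lies in $\Theta$ by hypothesis.

We first show that almost every orbit $(\theta_k,y^k)$ of $D_0^2$ tends to a point $(\theta_\infty,0)$ with $\theta_\infty\in\Theta$. Akaike's theorem gives a limit with $\theta_\infty\in(0,\pi/2)$. Along the orbit $u_k$ of $D_0$, identity (9) with $c\equiv0$ gives
$$V(u_{k+1})-V(u_k)=\|\ell_{k+1}u_{k+2}-\ell_ku_k\|^2\ge\ell_k\ell_{k+1}\|u_{k+2}-u_k\|^2.$$
Since $\kappa_i(\theta_\infty)\ne1$ for all $i$, it follows from (14) that $\sum_k\|y^k\|^2<\infty$. Also, $V=\frac{\Delta^2}4\sin^22\theta+O(\|y\|^2)$ is nondecreasing along the orbit. Therefore
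$$\kappa_i(\theta_k)\le\kappa_i(\theta_\infty)+O(\|y^k\|^2).$$

If $\kappa_i(\theta_\infty)\le-1$, we obtain $|y_i^{k+1}|\ge(1-O(\|y^k\|^2))|y_i^k|$. As $y_i^k\to0$, this forces $y_i^k=0$ for some $k$. But $y_i^k$ is a rational function of the initial direction, and by (14) it is not identically zero. So this happens only on a null set.

Now fix an orbit with $\theta_\infty\in\Theta$. Choose a compact interval $I\subset\Theta$ with $\theta_\infty$ and $\theta^*$ in its interior. By (13), for small $\varepsilon$ we have $0<F_\varepsilon'\le1-2\varepsilon d/\Delta$ on $I$, and $F_\varepsilon$ has a fixed point $\theta_\varepsilon=\theta^*+O(\varepsilon)$. For $\theta\in I$ and small $y$, the image $(\theta^+,y^+)$ under $D_\varepsilon^2$ satisfies
$$|\theta^+-F_\varepsilon(\theta)|\le C\|y\|,\qquad\|y^+\|\le\kappa\|y\|,$$
where $C$ and $\kappa<1$ do not depend on $\varepsilon$.

Along an orbit started at $(\theta,y)$ close to $(\theta_\infty,0)$, the angle therefore stays within $C\|y\|/(1-\kappa)$ of the segment between $\theta$ and $\theta_\varepsilon$. So it stays in $I$, and the orbit converges to $(\theta_\varepsilon,0)$. The neighborhood of $(\theta_\infty,0)$ used here is independent of $\varepsilon$. The fixed orbit of $D_0^2$ enters it, and for small $\varepsilon$ so does the orbit of $D_\varepsilon^2$ with the same start. Consequently, the proportion of directions attracted to the cycle through $(\theta_\varepsilon,0)$ tends to one as $\varepsilon\to0$.

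Let $\gamma_\pm$ be the two values of $\gamma$ on this cycle. The first block in (6) equals $\ell^2/(\ell^2+\lambda_1\lambda_s)+O(\varepsilon)<1$. By (13) and (14), the second block has spectral radius less than one. For small $\varepsilon$ we also have $\nu<\mu_1$, so there is no backtracking near $x^*$. The last paragraph of the proof of Theorem 11 now gives the density bound. Passing from $g(x)$ to $x$ multiplies the upper density of the exceptional set by at most a constant depending on $H$. $\square$

If $K_{1s}\ne0$, these stepsizes do not converge. Thus Theorem 8 does not extend to arbitrary measurement maps.

## 3. Gaussian Anchors

We apply Theorem 11 to the random model used in the localization experiments of [10]. The anchors are independent standard Gaussian vectors, and
$$b_i=\|z-p^i\|^2+\eta_i,$$
with independent $\eta_i\sim N(0,\sigma_0^2)$ and $\sigma_0>0$. The sensor $z$ has exactly $s$ nonzero entries. Spurious minima of network localization without sparsity are studied in [18, 19]. The wrong attractors found below come from the sparsity constraint.

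**Theorem 15.** *Fix $s\ge2$, the nonzero entries of $z$, and $\sigma_0,\bar\alpha,\sigma,\beta$. Put $q=\|z\|^2-2$ and fix $\delta>0$. Let $n\to\infty$ with $M/\log n\to\infty$. With probability tending to one, the following holds for attractors in the sense of Definition 1.*

*(i) If $q^3<4s\|z\|_\infty^2$, there is an attractor, and every attractor has the support of $z$ and lies within $\delta$ of $z$.*

*(ii) If $q^3>4s\|z\|_\infty^2$, there is an attractor whose support is disjoint from that of $z$.*

*Proof.* The data have a density, so they are almost surely generic. By Theorems 10 and 11, every attractor is then regular and satisfies $\varrho^*\le1$ and $\nu\le\gamma^*$. In particular, it has $\lambda_1>0$.

Consider the averages over $i$ of $p^i_j$, $p^i_jp^i_h$, $\eta_i$, and $\eta_ip^i_j$, for all $j,h$. Let $\varepsilon_n$ be their largest deviation from their expectations. Bernstein's inequality and a union bound give $\varepsilon_n\to0$ in probability. We have

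$$r_i(x)=\|x\|^2-\|z\|^2-2\langle p^i,x-z\rangle-\eta_i.\tag{15}$$

Hence, uniformly in $\Gamma$ and $x\in\mathbb R^\Gamma$, and with entrywise errors $O(\varepsilon_n(1+\|x\|^2))$,

$$\frac{\nabla f(x)}M\approx2(\|x\|^2-q)x-4z,\qquad\frac{B(x)}M\approx4(I+xx^\top),\qquad\frac{H(x)}M\approx2(\|x\|^2-q)I+4xx^\top.\tag{16}$$

Critical points are therefore uniformly bounded when $\varepsilon_n\le1$. Take any sequence of generic data with $\varepsilon_n\to0$, and critical points with $\lambda_1>0$ on sets $\Gamma$ of size $s$. Identify $\mathbb R^\Gamma$ with $\mathbb R^s$. Pass to a subsequence along which $z_\Gamma$ is constant and the points converge to some $x$. By (16),

$$(\|x\|^2-q)\,x=2z_\Gamma,\qquad\|x\|^2\ge q.\tag{17}$$

*Case 1 ($\Gamma=\operatorname{supp}z$).* By (17), $x=tz$ with $t>0$ and
$$(t-1)\big(\|z\|^2t(t+1)+2\big)=0.$$
So $x=z$. Then $\tau/M\to0$, $\nu/M\to0$, and $\gamma^*/M\to4+2\|z\|^2$. Theorem 11(i) applies for large $n$. In particular, it applies to a global minimizer of the coercive function $f$ on $\mathbb R^\Gamma$.

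*Case 2 ($\Gamma\ne\operatorname{supp}z$).* Suppose that the points are attractors. Some index in $\operatorname{supp}z\setminus\Gamma$ has $|\nabla_jf|/M$ bounded away from zero, while $\gamma^*/M$ is bounded. So $\nu\le\gamma^*$ forces all entries of $x$ to be nonzero. Since $z_\Gamma$ has a zero entry, (17) gives $\|x\|^2=q>0$ and $z_\Gamma=0$. These two equations and (16) imply
$$\frac{(\mu_1,\mu_s,\lambda_1,\lambda_s)}M\to(4,\ 4+4q,\ 0,\ 4q),$$
and hence

$$\frac{\gamma^*}M\to\max\{4,2q\},\qquad\frac{\max_{j\notin\Gamma}|\nabla_jf|}M\to4\|z\|_\infty.\tag{18}$$

As $\min_i|x_i|\le\sqrt{q/s}$, the inequality $\nu\le\gamma^*$ gives
$$4\|z\|_\infty\le\max\{4,2q\}\sqrt{q/s}.$$
Since $s\|z\|_\infty^2\ge q+2$, the maximum must equal $2q$. Thus $4s\|z\|_\infty^2\le q^3$. Together, the two cases prove (i).

For (ii), note that $q^3>4s\|z\|_\infty^2\ge4(q+2)>0$ implies $q>2$. Choose $a$ with
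$$2\|z\|_\infty q^{-3/2}<a<s^{-1/2}.$$
Let $\mathcal O$ be the set of unit vectors of $\mathbb R^s$ whose entries all exceed $a$ in modulus. Its normalized surface measure $\omega$ is positive.

Let $\Gamma$ be disjoint from $\operatorname{supp}z$, and let $x^*$ be a global minimizer of $f$ on $\mathbb R^\Gamma$. It is regular, so $\lambda_1>0$. By (17), $\|x^*\|^2\to q$ uniformly in $\Gamma$, and (18) holds. Since $q>2$, for large $n$ we have $\gamma^*=\lambda_c$, and hence $\varrho^*<1$. If also $x^*/\|x^*\|\in\mathcal O$, then
$$\frac\nu{\gamma^*}\le\frac{2\|z\|_\infty}{a\,q^{3/2}}+o(1)<1.$$
In that case $x^*$ is an attractor by Theorem 11(i).

Condition on $\eta$ and on the anchor coordinates in $\operatorname{supp}z$. By (15), the restriction of $f$ to $\mathbb R^\Gamma$ then depends only on the vectors $p^i_\Gamma$, and its law is invariant under rotations. So some global minimizer has its direction in $\mathcal O$ with probability at least $\omega$. These events are independent for disjoint sets $\Gamma$, and $\lfloor n/s\rfloor-1$ such sets are available. With probability tending to one, at least one of the events occurs. $\square$

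For a sensor whose nonzero entries have equal modulus, the threshold is $\|z\|\approx2.156$. Above it, wrong attractors persist however fast the number of anchors grows. The inequality in (ii) holds whenever $s\le10$ and $\|z\|\ge4$. This covers typical sensors of [10], whose entries are uniform on $(0,10)$, although our asymptotic theorem does not predict the success rates reported there.

## 4. Conclusion

In sensor localization, the curvature omitted by the ANIHT stepsize is a multiple of the identity. When this multiple is nonzero, the stepsizes of every settling run converge. For almost all data and initial points, their limit is the admissible value closest to the optimal constant stepsize. Knowing this value determines the attractors up to equality cases, and it gives a sharp threshold for Gaussian anchors.

We have not proved that the uncapped algorithm converges from arbitrary initial points, and our results do not cover runs that backtrack infinitely often. For general measurement maps, the limiting stepsizes remain unknown when the hypotheses of Theorem 14 fail.
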